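# Regularity of Optimal States and Controls for Semilinear Elliptic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior regularity of locally optimal controls for the variational inequality $-\Delta y+\varphi(x,y)+u+\beta(y)\ni0$ in $\Omega\subset\mathbb R^n$, with a quadratic control cost and constant control bounds. For every maximal monotone graph $\beta$, the optimal state is locally $C^{1,1}$. If $\beta$ is piecewise Lipschitz, as in obstacle, double obstacle and friction problems, the optimal control is continuous outside countably many Lipschitz graphs of dimension $n-2$, and everywhere in $\Omega$ when $n=2$. Nothing is assumed about the free boundary, strict complementarity, or the set where the control bounds are active. Codimension two is sharp: for $n\ge3$, every compact nowhere dense subset of an $(n-2)$-plane is the discontinuity set of the unique optimal control of an obstacle problem with $C^\infty$ data.

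## 1. Introduction

For a smooth state equation, Pontryagin's principle expresses the optimal control through the costate, and the regularity of the control follows from the costate equation. We ask what remains of this when the state equation contains a maximal monotone graph $\beta$.

Optimality conditions for such problems go back to Mignot [19], Mignot and Puel [20] and Barbu [3]. Bonnans and Tiba [5] obtained them in Pontryagin's form for an arbitrary graph, and Bonnans and Casas [4] added state constraints. Later systems for the obstacle problem are compared in [14]. In all of them the costate equation contains a multiplier which may be singular on the free boundary. For piecewise constant $\beta$, Remark 5.1 of [5] deduces regularity of the control in the open set where the state avoids the jumps of $\beta$. Across the free boundary the standard information is that the control belongs to $H^1\cap L^\infty$, which does not even imply continuity almost everywhere. The behavior of solutions there is a recurring difficulty, for instance in sensitivity analysis [9] and in error estimates [18]; see also the regularity questions raised in [8].

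We answer the regularity question in the setting of that remark, with the Laplacian as principal part. The optimal state is locally $C^{1,1}$ whatever the graph. If the graph is piecewise Lipschitz, the control can be discontinuous only at critical points of the state where the Hessian is semidefinite and has rank between $2$ and $n-1$. These points form a set of codimension at least two, although the free boundary is in general a hypersurface or worse. An explicit example shows that the discontinuity set can have positive $(n-2)$-dimensional measure.

The closest earlier results known to us concern the biharmonic obstacle problem, which corresponds to a state constraint without control bounds. There Frehse [11] proved $C^{1,1}$ regularity, and Caffarelli and Friedman [6] proved $C^2$ regularity in the plane. We use the kernel identity on which their arguments rest. Boundedness and $H^1$ regularity of state-constrained controls are studied in [7], and free boundary methods are applied to a different class of control problems in [10]. Our $C^{1,1}$ estimate adapts Shahgholian's application [21] of the Alt–Caffarelli–Friedman formula [1] to a right-hand side which may be discontinuous; see [2] and [15] for related extensions.

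Two features of the present problem need new arguments. First, the state has no sign when $\beta$ has a finite jump. We control the opposite phase through a $BV$ estimate for the product of the costate and the reaction $\xi\in\beta(y)$. Second, an active control bound destroys the sign used in [11] and [6]. We deal with it by a duality estimate and a Gronwall inequality across scales.

Section 2 contains the hypotheses and the three theorems. Section 3 treats arbitrary graphs. Section 4 studies critical points of rank at most one, and Section 5 gives the example. The $C^{1,1}$ estimate for the state equation is proved in the Appendix.

## 2. Setting the Problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open, and let $\beta$ be a maximal monotone graph in $\mathbb R\times\mathbb R$ with $0\in\beta(0)$. The state equation is

$$-\Delta y+\varphi(x,y)+u+\xi=0,\qquad \xi\in\beta(y)\ \text{ a.e. in }\Omega,\qquad y\in H_0^1(\Omega). \tag{2.1}$$

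Given real numbers $a\le b$, the control problem is

$$\min\ J(u)=\int_\Omega\Big(L(x,y_u)+\tfrac12u^2\Big)dx,\qquad a\le u\le b\ \text{ a.e.} \tag{2.2}$$

Any positive weight in front of $u^2$ can be absorbed into $L$. We assume throughout that:

- $\varphi\in C^1(\bar\Omega\times\mathbb R)$ and $\varphi'_y\ge0$;
- $L$ is measurable in $x$ and $C^1$ in $y$, $L(\cdot,0)\in L^1(\Omega)$, and $L'_y$ is bounded on $\Omega\times[-M,M]$ for every $M$.

For each feasible $u$, (2.1) has a unique bounded solution $(y_u,\xi_u)$, with $L^\infty$ bounds independent of $u$ (see [3] and [5]). In particular $y_u\in W^{2,s}_{\rm loc}(\Omega)$ for all $s<\infty$.

We fix a solution $\bar u$ of (2.2) which is local in the sense of $L^2(\Omega)$, and write $(\bar y,\bar\xi)$ for its state and reaction. Let $\pi$ be the projection onto $[a,b]$, and put $\hat u=\pi(0)$. The mean of $f$ over $B_r(x)$ is denoted by $(f)_{x,r}$, or $(f)_r$ if $x=0$. Pointwise values are always limits of these means.

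**Theorem 2.1.** *For every maximal monotone graph $\beta$ the following hold.*

(i) *$\bar y\in C^{1,1}_{\rm loc}(\Omega)$.*

(ii) *Every point of $\Omega$ is a Lebesgue point of $\bar u$. If $\bar u$ is discontinuous at $x$, then $\bar u(x)\ne\hat u$, $\beta$ is not a Lipschitz function near $\bar y(x)$, $x$ is a Lebesgue point of $\bar\xi$, and there is a symmetric matrix $Q(x)$ such that*

$$\bar y(x+z)=\bar y(x)+\tfrac12 z\cdot Q(x)z+o(|z|^2),\qquad (|D^2\bar y-Q(x)|)_{x,r}\to0\quad(r\to0). \tag{2.3}$$

We call $\beta$ *piecewise Lipschitz* if for each $t\in\operatorname{dom}\beta$ there is $\delta>0$ such that $\beta$ is single-valued and Lipschitz on each of the sets $(t-\delta,t)\cap\operatorname{dom}\beta$ and $(t,t+\delta)\cap\operatorname{dom}\beta$. Finite and infinite jumps are allowed.

**Theorem 2.2.** *Let $\beta$ be piecewise Lipschitz. At every discontinuity point $x$ of $\bar u$, the matrix $Q(x)$ is semidefinite and $2\le\operatorname{rank}Q(x)\le n-1$. Consequently:*

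(i) *if $n=2$, then $\bar u$ is continuous in $\Omega$;*

(ii) *if $n\ge3$, the discontinuity set of $\bar u$ is covered by countably many Lipschitz graphs of dimension $n-2$.*

**Theorem 2.3.** *Let $n\ge3$, let $\Omega$ be a ball, and let $Z\subset\Omega$ be a nonempty compact nowhere dense subset of an $(n-2)$-plane. Let $\beta$ be the subdifferential of the indicator of $[0,\infty)$, and let $[a,b]\supset[0,1]$. There are $f,g\in C_c^\infty(\Omega)$ such that, for $\varphi(x,y)=g(x)$ and $L(x,y)=f(x)y$, problem (2.2) has a unique global solution $\bar u$. Its discontinuity set is exactly $Z$, and $\bar y\notin C^2(\Omega)$.*

*Remark 2.1.* Since $Z$ may have positive $\mathcal H^{n-2}$ measure, the dimension in Theorem 2.2 is optimal. We do not know whether that theorem holds for every graph. Regularity up to $\partial\Omega$ is not considered.

## 3. The Optimality System and Its Consequences

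### 3.1. *The Costate*

The following form of Pontryagin's principle is obtained by Barbu's penalization [3]. The additional information that we need is (3.1).

**Proposition 3.1.** *There are $p\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and constants $C_0,C$ such that $\bar u=\pi(p)$ and the following hold.*

(i) *Let $t\ge0$, and let $q=(p-t)^+$ or $q=(-p-t)^+$. Then $\mu=\Delta q+C_0$ is a measure with $\mu\ge dx$, the function $q\bar\xi$ is in $BV_{\rm loc}(\Omega)$, and*

$$|D(q\bar\xi)|\le C|\nabla q|\,dx+|\nabla\bar y|\,\mu. \tag{3.1}$$

(ii) *If $\beta$ is $M$-Lipschitz on an open interval $I\subset\operatorname{dom}\beta$, then $|\Delta p|\le C(1+M)$ in $\{\bar y\in I\}$.*

(iii) *$p$ is continuous in $\{\nabla\bar y\ne0\}$.*

*Proof.* Let $\beta_\varepsilon$ be the mollified Yosida approximations of $\beta$, with $\beta_\varepsilon(0)=0$, and let $J_\varepsilon$ be the corresponding cost. We use two standard facts [3]. The regularized states and reactions are uniformly bounded. Weak convergence of the controls as $\varepsilon\to0$ implies convergence of the states in $H_0^1$, hence in $C^1_{\rm loc}$, and weak convergence of the reactions.

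Minimize $J_\varepsilon(u)+\frac12\|u-\bar u\|_2^2$ over the feasible controls in a closed ball around $\bar u$ on which $\bar u$ is optimal. Comparison with $\bar u$ shows that the minimizers $u_\varepsilon$ tend to $\bar u$ in $L^2$. Let $y_\varepsilon$ be their states and $\xi_\varepsilon=\beta_\varepsilon(y_\varepsilon)$. For small $\varepsilon$ we have $u_\varepsilon=\pi((p_\varepsilon+\bar u)/2)$, where $p_\varepsilon\in H_0^1(\Omega)$ solves

$$-\Delta p_\varepsilon+\big(\varphi'_y(\cdot,y_\varepsilon)+\beta_\varepsilon'(y_\varepsilon)\big)p_\varepsilon=L'_y(\cdot,y_\varepsilon).$$

The $p_\varepsilon$ are bounded in $H_0^1\cap L^\infty$. Let $p$ be a weak limit point. Then $\bar u=\pi((p+\bar u)/2)$, which is equivalent to $\bar u=\pi(p)$. For a suitable $C_0$,

$$|\Delta p_\varepsilon-\beta'_\varepsilon(y_\varepsilon)p_\varepsilon|\le C_0-1. \tag{3.2}$$

This gives (ii).

Let $q_\varepsilon=(\pm p_\varepsilon-t)^+$. Kato's inequality and (3.2) give $\mu_\varepsilon:=\Delta q_\varepsilon+C_0\ge1+\beta'_\varepsilon(y_\varepsilon)q_\varepsilon$. Since $\nabla\xi_\varepsilon=\beta_\varepsilon'(y_\varepsilon)\nabla y_\varepsilon$, it follows that

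$$|\nabla(q_\varepsilon\xi_\varepsilon)|\le C|\nabla q_\varepsilon|+|\nabla y_\varepsilon|\,\mu_\varepsilon .$$

The positive measures $\mu_\varepsilon$ converge weakly to $\mu$ and have locally bounded mass. Hence $q_\varepsilon\to q$ in $W^{1,1}_{\rm loc}$. Moreover $q_\varepsilon\xi_\varepsilon\rightharpoonup q\bar\xi$, and $\nabla y_\varepsilon\to\nabla\bar y$ locally uniformly. Lower semicontinuity of the variation proves (i).

Near a point where $\partial_e\bar y>0$, we have $\beta_\varepsilon'(y_\varepsilon)\le C\partial_e\xi_\varepsilon$. Integrating along lines and using (3.2), we get $|\Delta p|(B_r)\le Cr^{n-1}$ for all small balls near that point. The Newtonian potential of such a measure is continuous, which proves (iii). □

**Lemma 3.2.** *Each function $q$ in Proposition 3.1(i) is upper semicontinuous and has only Lebesgue points. If $R\le1$ and $\bar B_{3R}(x)\subset\Omega$, then*

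$$\int_0^{3R}\frac{\mu(B_r(x))}{r^{n-1}}\,dr+\int_{B_R(x)}\frac{|\nabla q(z)|}{|z-x|^{n-1}}\,dz\le C, \tag{3.3}$$

*with $C$ independent of $x$ and $R$.*

*Proof.* The function $q+C_0|z|^2/(2n)$ is bounded and subharmonic. This gives the first assertions, and Jensen's formula bounds the first integral. The Green representation in $B_{2R}(x)$ gives

$$|\nabla q(z)|\le \frac CR+C\int_{B_{2R}(x)}|z-\zeta|^{1-n}d\mu(\zeta),\qquad z\in B_R(x).$$

For $\zeta\in B_{2R}(x)$ we have

$$\int_{B_R(x)}|z-\zeta|^{1-n}|z-x|^{1-n}dz\le C\int_{|\zeta-x|}^{3R}r^{1-n}dr .$$

By Fubini's theorem, the bound on the first integral therefore implies the bound on the second. □

### 3.2. *Proof of Theorem 2.1*

Put $F=\varphi(\cdot,\bar y)+\pi(p)$, so that $\Delta\bar y=F+\bar\xi$. Locally $|\nabla F|\le C+|\nabla p^+|+|\nabla p^-|$. Thus (i) follows from (3.3) and Theorem A.1.

By Lemma 3.2, every point is a Lebesgue point of $p$, hence of $\bar u$. Also,

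$$-p^-(x)\le\liminf_{z\to x}p(z)\le\limsup_{z\to x}p(z)\le p^+(x). \tag{3.4}$$

If $\bar u(x)=\hat u$, then $\pi$ is constant between $0$ and $p(x)$, so $\bar u$ is continuous at $x$.

Let now $x=0$ be a discontinuity point. Then $p(0)\ne0$, say $p(0)>0$. By Proposition 3.1, $\beta$ is not Lipschitz near $\bar y(0)$, and $\nabla\bar y(0)=0$. In particular $|\nabla\bar y(z)|\le C|z|$.

Write $\operatorname{osc}_rf=(|f-(f)_r|)_r$, and call $f$ a *Dini function* if $\int_0\operatorname{osc}_rf\,dr/r<\infty$. By Poincaré's inequality, $f$ is a Dini function whenever $|z|^{1-n}$ is integrable near $0$ with respect to $|Df|$. With $q=p^+$, (3.1) and (3.3) show that $F$, $q$ and $q\bar\xi$ are Dini functions. Since

$$(q)_r\,\bar\xi-(q\bar\xi)_r=\big(q\bar\xi-(q\bar\xi)_r\big)-\big(q-(q)_r\big)\bar\xi$$

and $(q)_r\to p(0)>0$, so is $\bar\xi$. Hence $0$ is a Lebesgue point of $\bar\xi$, and $\Delta\bar y$ is a Dini function.

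Let $Q_r=(D^2\bar y)_r$. Green's formula gives, for a.e. $r$,

$$r\frac{dQ_r}{dr}=\frac n{|\partial B_r|}\int_{\partial B_r}\frac{z\otimes z}{r^2}\,\big(\Delta\bar y-(\Delta\bar y)_r\big)\,d\mathcal H^{n-1}.$$

The variation of $Q_r$ over $[r/2,r]$ is thus at most $C\operatorname{osc}_r\Delta\bar y$, and $Q_r$ converges to some $Q$. Any limit of the functions $r^{-2}(\bar y(rz)-\bar y(0))$ has constant Laplacian and bounded Hessian, and it vanishes at $0$ together with its gradient. By Liouville's theorem it equals $\frac12z\cdot Qz$. The Laplacians converge in $L^2_{\rm loc}$, so the convergence holds in $W^{2,2}_{\rm loc}$. This proves (2.3). □

## 4. Study of the Critical Points of Rank at Most One

### 4.1. *A Spike Perturbation on a Thin Slab*

**Lemma 4.1.** *Let $x$ be a Lebesgue point of $\bar\xi$ with $\bar u(x)>\hat u$. Suppose that $\bar y(x+z)=\bar y(x)+\frac\sigma2(z\cdot e)^2+o(|z|^2)$ for some $\sigma\in\mathbb R$ and some unit vector $e$. Then $\bar\xi(x)\ge\sup\beta(\bar y(x))$.*

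*Proof.* Take $x=0$ and put $\beta^+=\sup\beta(\bar y(0))$. Since $\hat u<b$, we have $\hat u\ge0$. If the conclusion fails, choose $\delta>0$ with $\bar\xi(0)+\delta<\beta^+$ and $\bar u(0)>\hat u+\delta$. For $0<\ell<1$ let

$$S=B_r\cap\{|z\cdot e|<\ell r\},\qquad S'=S\cap\{\bar\xi+\delta\le\beta^+\}\cap\{\bar u\ge\hat u+\delta\}.$$

For fixed $\ell$, $|S'|/|S|\to1$ as $r\to0$. The control $u=\bar u-\delta1_{S'}$ is feasible and tends to $\bar u$ in $L^2$.

Let $W\in H_0^1(\Omega)$ solve $-\Delta W=\varepsilon1_S$. Then $\int W\le C\varepsilon|S|$. Comparison with the Green function of $B_{2r}$ gives $W\ge c\varepsilon\ell r^2$ on $S$. On the other hand, $\bar y\ge\bar y(0)-(|\sigma|\ell^2+o(1))r^2$ on $S$. Given $\varepsilon$, we can therefore choose $\ell$ so that $\bar y+W>\bar y(0)$ on $S$ for all small $r$.

On the set $\{y_u>\bar y+W\}$, monotonicity gives $\xi_u\ge\bar\xi+\delta1_{S'}$. Testing the difference of the equations with $(y_u-\bar y-W)^+$ shows that this set is null. Also $y_u\ge\bar y$, because $u\le\bar u$. Hence

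$$J(u)-J(\bar u)\le C\varepsilon|S|-\tfrac12\delta^2|S'|.$$

For small $\varepsilon$ this contradicts local optimality. □

### 4.2. *The Local System*

In the rest of this section $\beta$ is piecewise Lipschitz. We suppose that $0$ is a discontinuity point of $\bar u$ with $\operatorname{rank}Q(0)\le1$, and derive a contradiction in Section 4.5.

Changing all signs if necessary, we assume $u_0:=\bar u(0)>\hat u$. Then $0\le\hat u<u_0=\min(p(0),b)$. We choose coordinates with $Q(0)=\sigma e_n\otimes e_n$, and put $y=\bar y-\bar y(0)$ and $\Delta'=\Delta-\partial_n^2$. All statements below concern a small neighborhood of $0$.

By Theorem 2.1, $\beta(\bar y(0))$ is an interval of length $\kappa\in(0,\infty]$. By Lemma 4.1 its upper end $\beta^+$ is finite and equals $\bar\xi(0)$. We can write

$$\bar\xi=\beta^++\gamma(y)+\xi_0,$$

where $\gamma$ is Lipschitz, $\gamma(0)=0$, and $\xi_0\le0$. Here $\xi_0=0$ on $\{y>0\}$ and $\xi_0=-\kappa$ on $\{y<0\}$. The latter set is empty if $\kappa=\infty$. Almost every point of $\{y=0\}$ is a point of twice differentiability of $y$ at which the gradient and Hessian vanish. Lemma 4.1 therefore also gives

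$$\xi_0=0\quad\text{a.e. on }\{y\ge0\}\cap\{p>\hat u\}.$$

Fix $\theta\in(\hat u,u_0)$ and define

$$h_0=u_0-\theta,\qquad q=(p-\theta)^+,\qquad \mu=\Delta q+C_0,\qquad N=\{y<0\}\cup\{p\le\theta\},$$

$$h=u_0-\max(\bar u,\theta)=h_0-q+(p-b)^+,\qquad E=(\theta-\bar u)^+-\xi_0 .$$

With the Lipschitz function $g=\varphi(\cdot,\bar y)+\beta^++\gamma(y)$, we have

$$\Delta y=g+u_0-h-E,\qquad 0\le E\le C1_N,\qquad E\ge\kappa\ \text{ on }\{y<0\}. \tag{4.1}$$

If $\kappa<\infty$, then $q\xi_0=-\kappa q1_{\{y<0\}}$. Hence Proposition 3.1, including the inequality $\mu\ge dx$, yields in all cases

$$|D(q1_{\{y<0\}})|\le C|\nabla q|\,dx+C|\nabla y|\,\mu,\qquad |\Delta p|\le C\ \text{ in }\{y\ne0\}. \tag{4.2}$$

Finally, (2.3) and the Lebesgue point properties give

$$\big(|\Delta'y|+|p-p(0)|+|h|+1_N\big)_s\to0\qquad(s\to0). \tag{4.3}$$

From now on optimality is not used. We only need these relations, the bound on $D^2y$, and the subharmonicity properties of $p$. All of them survive the addition of a dummy variable among the first $n-1$ coordinates. **We may therefore assume $n\ge3$.**

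To *rescale at $(x,s)$* means to replace $y$ by $s^{-2}y(x+s\,\cdot)$, and $p,g,h,E$ by their values at $x+s\,\cdot$. This preserves the relations above. The constant $C_0$, the bound for $\Delta p$ in (4.2) and the Lipschitz constant of $g$ become $O(s)$.

Let $G(z)=|z|^{2-n}/((n-2)|\partial B_1|)$, which we also regard as a function of $|z|$. Denote by $[v]_{x,r}$ the mean of $v$ over the disc $B_r(x)\cap\{z_n=x_n\}$. If $v\in C^1\cap W^{2,2}$ and $\Delta'v\le m$ a.e. in $B_r(x)$, then

$$[v]_{x,r}-v(x)\le \frac{m r^2}{2n+2}. \tag{4.4}$$

This holds on almost every parallel disc, and then on the given one by continuity. For bounded $f\ge0$ with compact support,

$$[G*f]_{x,r}-G*f(x)\le Cr^2\int\frac{f(\zeta)\,d\zeta}{(|x-\zeta|+r)^n}-G*(f1_{B_{4r}(x)})(x). \tag{4.5}$$

Indeed, $[G(\cdot-\zeta)]_{x,r}\le Cr^{2-n}$ for all $\zeta$, and Taylor's formula applies when $|x-\zeta|\ge4r$.

**Lemma 4.2.** *There are $C,c_0>0$ such that the following hold for $x$ near $0$ and small radii.*

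(i) *If $y(x)\le0$ and $(1_{\{y<0\}})_{x,r}\le\frac14$, then $|\nabla y|\le Cr$ in $B_r(x)$, and*

$$[y]_{x,r}-y(x)\ge-Cr^2(1_{\{y<0\}})_{x,r}.$$

(ii) *If $y(x)<0$, $(1_{\{y<0\}})_{x,R}\le c_0$ and $(q)_{x,R}\ge h_0/2$, then $G*(\mu1_{B_R(x)})(x)\ge c_0$.*

*Proof.* (i) In $B_r(x)$, $y$ differs from its tangent plane by at most $Cr^2$. If $|\nabla y(x)|/r$ or $-y(x)/r^2$ were large, $y$ would be negative on more than a quarter of the ball. Thus $|y|+r|\nabla y|\le Cr^2$ there. The $W^{1,1}$ trace inequality gives

$$[y^-]_{x,r}\le C(y^-+r|\nabla y^-|)_{x,r}\le Cr^2(1_{\{y<0\}})_{x,r},$$

and $[y]_{x,r}-y(x)\ge-[y^-]_{x,r}$.

(ii) Suppose that $V:=G*(\mu1_{B_R(x)})(x)<c_0$, where $c_0$ is small. Since $y(x)<0$, there is $r<R$ with $(1_{\{y<0\}})_{x,r}=\frac14$. Necessarily $r^n\le4c_0R^n$. The Riesz decomposition of $q$ in $B_R(x)$ gives

$$r^{1-n}\int_{B_r(x)}|\nabla q|+r^{2-n}\mu(B_r(x))\le CV+C\frac rR\le Cc_0^{1/n}.$$

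By (i), (4.2) and Poincaré's inequality, both $q$ and $q1_{\{y<0\}}$ have mean oscillation at most $Cc_0^{1/n}$ on $B_r(x)$. These functions agree on a quarter of the ball, and the second vanishes on the rest. Hence $(q)_{x,r}\le Cc_0^{1/n}$. But

$$(q)_{x,r}\ge q(x)-CR^2\ge (q)_{x,R}-V-CR^2\ge h_0/4,$$

a contradiction for small $c_0$. □

### 4.3. *Propagation of Smallness*

**Lemma 4.3.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $y(x)\le0$, $|x|+s\le\delta$, and*

$$\big(|\Delta'y|+|h|+1_N+(p-b)^+\big)_{x,s}\le\delta, \tag{4.6}$$

*then $(|h|)_{x,r}\le\varepsilon$ for all $0<r\le s$.*

*Proof.* Rescale at $(x,s)$. We write $o(1)$ for quantities which tend to zero uniformly as $\delta\to0$. The functions in (4.6) are bounded, so they are also $o(1)$ in $L^2(B_1)$.

Let $\nu$ and $\nu_b$ be the restrictions to $B_{3/4}$ of the Riesz measures in Proposition 3.1 associated with $q$ and $(p-b)^+$. Since $q-h_0$ and $(p-b)^+$ are $o(1)$ in $L^1(B_1)$, both measures have mass $o(1)$. Uniformly in $B_{1/2}$, the Riesz decomposition gives

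$$h_0-q=G*\nu+o(1),\qquad (p-b)^++G*\nu_b=o(1).$$

Both terms on the left of the second relation are nonnegative. Therefore

$$G*\nu_b=o(1),\qquad h=G*\nu+o(1)\qquad\text{in }B_{1/2}. \tag{4.7}$$

Define

$$U(r)=\int G(|\zeta|+r)\,d\nu(\zeta),\qquad \mathcal E(r)=\int_{N\cap B_1}\frac{d\zeta}{(|\zeta|+r)^n}.$$

Then $G*\nu\ge U(r)$ in $B_r$, and $(G*\nu)_r\le CU(r)$. It suffices to prove that $U(r)=o(1)$ uniformly for $0<r\le\frac14$.

*Step 1: a tangential inequality.* Let $\chi\in C_c^\infty(B_{3/4})$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Put

$$v=y-G*(E1_{B_1}),\qquad v_1=v-G*(\chi h).$$

In $B_{1/2}$ we have $\Delta v_1=g+u_0$. By the Calderón–Zygmund inequality, $\Delta'v_1=o(1)$ in $L^2(B_{1/2})$. Since $\nabla g=o(1)$, interior estimates give $\Delta'v_1=o(1)$ uniformly in $B_{1/4}$.

The kernel $k(z)=-z_n\partial_nG(z)$ satisfies $0\le k\le(n-2)G$ and $\Delta k=-2\partial_n^2G-\delta_0$, where $\delta_0$ is the Dirac mass. This gives the identity (compare [11] and [6])

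$$2\Delta'\big(G*(\chi h)\big)=-\chi h+k*\Delta(\chi h).$$

In $B_{3/4}$ we have $\Delta h=\nu_b-\nu\le\nu_b$. After an integration by parts, the terms involving derivatives of $\chi$ are $O(\|h\|_{L^1(B_1)})$ in $B_{1/4}$. Hence (4.7) yields

$$2\Delta'v\le-G*\nu+o(1)\qquad\text{a.e. in }B_{1/4}.$$

Apply (4.4) to $v$, (4.5) to $E1_{B_1}$, and Lemma 4.2(i) to $y$. We obtain, for some $c>0$ and all $r\le\frac14$,

$$U(r)\le o(1)+C\mathcal E(r)\qquad\text{whenever }\mathcal E(r)\le c. \tag{4.8}$$

*Step 2: a superlinear bound for $\mathcal E$.* There is $c_1>0$ such that $G*\nu\ge c_1$ on $N\cap B_{1/4}$. On $\{p\le\theta\}$ this follows from $q=0$. On $\{y<0\}$ it follows from Lemma 4.2(ii) with $R=\frac14$.

Let $S_0=B_r$ and $S_j=B_{2^jr}\setminus B_{2^{j-1}r}$ for $j\ge1$. Let $S_j^*$ be the union of $S_j$ and its neighbors. On $S_j$, the potential of the part of $\nu$ outside $S_j^*$ is at most $CU(r)$. If $CU(r)\le c_1/2$, the weak type inequality for Newtonian potentials gives

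$$|N\cap B_{1/4}\cap S_j|\le C\nu(S_j^*)^{n/(n-2)}.$$

Moreover $\sum_j(2^jr)^{2-n}\nu(S_j^*)\le CU(r)$, and $N\setminus B_{1/4}$ contributes $o(1)$ to $\mathcal E(r)$. Summing over $j$, we find

$$\mathcal E(r)\le o(1)+CU(r)^{n/(n-2)}. \tag{4.9}$$

By (4.8) and (4.9), $U(r)\le o(1)+CU(r)^{n/(n-2)}$ as long as $U(r)$ stays below a fixed positive constant. The function $U$ is continuous and $U(\frac14)=o(1)$. Hence $U(r)=o(1)$ for all $r\le\frac14$. □

### 4.4. *The Case of an Active Control Bound*

If $p(0)>b$, the last term in (4.6) is not small. The costate may then decrease by a finite amount without changing the control, and we must follow it through this range.

**Lemma 4.4.** *For every $\varepsilon>0$ there is $s>0$ such that $(|h|)_{x,r}\le\varepsilon$ whenever $|x|\le s$, $y(x)\le0$ and $0<r\le s$.*

*Proof.* Take $\delta$ from Lemma 4.3. If $p(0)\le b$, then (4.3) implies (4.6) for small $s$, and we are done.

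Suppose that $p(0)>b$, so that $u_0=b$. Fix $\eta>0$ with $\eta<\min(\delta/2,p(0)-b)$, and rescale at $(x,s)$. Constants may now depend on $\eta$, and $o(1)$ refers to $s\to0$, uniformly in $x$.

The function $f=h+E$ is nonnegative and vanishes a.e. outside $\{p<b\}\cup\{y<0\}$. It satisfies

$$|h|+1_N+(b-p)^+\le Cf,\qquad \Delta y=g+b-f.$$

As in Step 1 above, $v=y-G*(f1_{B_1})$ satisfies $\Delta'v=o(1)$ uniformly in $B_{1/2}$. Define

$$\tau(r)=\sup_{B_{1/2}}|\Delta'v|+(f)_1+\int_r^1(f)_t\,\frac{dt}t,$$

$$r_*=\inf\{r>0:\ (p)_t\ge b+\eta\ \text{ for all }t\in[r,1]\}.$$

By (4.3), $r_*=o(1)$, and $\tau(r)=o(1)$ for each fixed $r$. Integration in polar coordinates gives

$$(f)_t+\int_{B_1}\frac{f(\zeta)\,d\zeta}{(|\zeta|+t)^n}\le C\tau(r),\qquad r\le t\le\tfrac12. \tag{4.10}$$

Since $p$ is bounded, we can fix $\Lambda\ge2$ such that $(p)_{z,\Lambda r}\ge(p)_{\Lambda r}-\eta/4$ whenever $|z|\le r$. Let $r_*<r\le1/(8\Lambda)$ and $R=\Lambda r$. Assume that $\tau(r)$ is below a sufficiently small fixed constant. We estimate $\int_{B_r}f$ in three steps.

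*Step 1: the potential of $f$ on $\{y\le0\}$.* Let $z\in B_{2R}$ with $y(z)\le0$. By (4.10), Lemma 4.2(i) applies on $B_R(z)$. Combining it with (4.4) for $v$ and (4.5) for $f1_{B_1}$, we get

$$G*(f1_{B_{2R}})(z)\le CR^2\tau(r). \tag{4.11}$$

*Step 2: the set $\{p<b\}$.* Let $\mu_0$ be the Riesz measure associated with $p^+$, and let $\nu_0$ be its restriction to $\{y=0\}\cap B_{2R}$. Proposition 3.1(i) gives $\Delta p\le\mu_0$. With (4.2), this implies $\Delta p\le\nu_0+o(1)\,dx$ in $B_{2R}$. Thus, for $z\in B_r$,

$$p(z)\ge(p)_{z,R}-G*\nu_0(z)-o(1)\ge b+\eta/2-G*\nu_0(z).$$

So $G*\nu_0\ge\eta/2$ on $\{p<b\}\cap B_r$. By the symmetry of $G$ and (4.11),

$$\frac\eta2\int_{\{p<b\}\cap B_r}f\le\int G*(f1_{B_r})\,d\nu_0\le CR^2\tau(r)\,\mu_0(B_{2R}).$$

*Step 3: the set $\{y<0\}$.* Let $f_1=f1_{\{y<0\}\cap B_r}$. By (4.11), $G*f_1\le CR^2\tau(r)$ on the support of $f_1$, and hence everywhere by the maximum principle. At each point $z$ of $\{y<0\}\cap B_r$ we have $(q)_{z,R}\ge h_0$, so Lemma 4.2(ii) applies. Consequently,

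$$c_0\int f_1\le\int f_1\;G*(\mu1_{B_{2R}})\le CR^2\tau(r)\,\mu(B_{2R}).$$

Steps 2 and 3 give the linear differential inequality

$$-r\tau'(r)=(f)_r\le C\omega(r)\tau(r),\qquad \omega(r)=(2\Lambda r)^{2-n}(\mu_0+\mu)(B_{2\Lambda r}).$$

By (3.3), which is scale invariant, $\int_0^{1/(8\Lambda)}\omega(r)\,dr/r\le C$. Since $\tau(1/(8\Lambda))=o(1)$, Gronwall's lemma and continuity show that the smallness assumption persists. They give $\tau(r)=o(1)$ uniformly on $(r_*,1]$, and hence $(|h|)_r=o(1)$ there.

If $r_*=0$, the proof is complete. Otherwise $(p)_{r_*}=b+\eta$, and (4.10) gives

$$\big((p-b)^++|h|+1_N\big)_{r_*}\le\eta+o(1).$$

Split $f$ into its parts inside and outside $B_{2r_*}$. The Calderón–Zygmund inequality and (4.10) give

$$(|\Delta'y|)_{r_*}\le o(1)+C(f)_{2r_*}^{1/2}+C\tau(r_*)=o(1).$$

Thus (4.6) holds on the original ball $B_{sr_*}(x)$ when $s$ is small. Lemma 4.3 covers the remaining radii. □

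### 4.5. *Proof of Theorem 2.2*

We first finish the case of rank at most one. The definition of $h$ gives $u_0-p\le C|h|$. Fix $\varepsilon>0$ and let $z$ be close to $0$.

If $y(z)\le0$, letting $r\to0$ in Lemma 4.4 gives $p(z)\ge u_0-C\varepsilon$. If $y(z)>0$, let $x$ be a nearest point of $\{y\le0\}$, and put $d=|z-x|\le|z|$. Since $\Delta p$ is bounded in $B_d(z)$,

$$p(z)\ge(p)_{z,d}-Cd^2\ge u_0-C(|h|)_{x,2d}-Cd^2\ge u_0-C\varepsilon-Cd^2.$$

Hence $\liminf_{z\to0}\bar u(z)\ge u_0$. By (3.4), also $\limsup_{z\to0}\bar u(z)\le u_0$. So $\bar u$ is continuous at $0$, which is the desired contradiction.

Let now $x$ be any discontinuity point. We have shown that $\operatorname{rank}Q(x)\ge2$, and $\beta(\bar y(x))$ is a nontrivial interval. If $Q(x)$ were indefinite, both $\{\bar y>\bar y(x)\}$ and $\{\bar y<\bar y(x)\}$ would have positive density at $x$. This is impossible at a Lebesgue point of $\bar\xi$.

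If $Q(x)$ were definite, $x$ would be isolated in its level set. Then $\Delta p$ would be bounded in a punctured ball around $x$. Since $p\in H^1$ and points have zero capacity, $\Delta p$ would be bounded in the whole ball, and $p$ would be continuous at $x$. This proves the rank assertion, and with it (i).

The graph $\beta$ has countably many jumps. Fix one of them, $t$, and consider the discontinuity points in $\{\bar y=t\}$. If $x$ and $z$ are two such points, (2.3) and semidefiniteness give

$$\operatorname{dist}(z-x,\ker Q(x))=o(|z-x|)\qquad(z\to x),$$

where $\dim\ker Q(x)\le n-2$. Split these points into countably many classes, according to a nearby $(n-2)$-plane from a countable dense family and a radius on which the corresponding cone condition holds. Each class is locally contained in a Lipschitz graph over its plane (see [17, Chapter 15]). This proves (ii). □

## 5. An Example with a Discontinuous Optimal Control

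Let $n\ge3$. We take the plane in Theorem 2.3 to be $\Pi=\{x_1=x_2=0\}$, and put $Y_0(x)=\frac12(x_1^2+x_2^2)$.

### 5.1. *An Ellipsoidal Solution*

The construction modifies the classical ellipsoidal solutions of the obstacle problem (see [13]). Let $a_1=a_2=\delta$ and $a_i=1$ for $i\ge3$. Define

$$m(x,s)=\sum_i\frac{x_i^2}{a_i^2+s},\qquad R(s)=\prod_i(a_i^2+s)^{1/2},\qquad c=\Big(\int_0^\infty\frac{ds}{R(s)}\Big)^{-1}.$$

Let $T=\{m(\cdot,0)\le1\}$. Outside $T$, define $\sigma(x)>0$ by $m(x,\sigma(x))=1$, and put $\sigma=0$ on $T$. With $w(s)=R(0)+cs$, set

$$P(x)=c\int_0^{\sigma(x)}\frac{ds}{R(s)},\qquad Y(x)=\frac14\int_0^\infty(m(x,s)-1)^+\,\frac{w(s)}{R(s)}\,ds.$$

The function $1-P$ is the equilibrium potential of $T$ [16]. Thus $0\le P<1$, $P$ is continuous, $P=0$ on $T$, and $\Delta P$ is a positive measure on $\partial T$.

**Lemma 5.1.** *We have $Y\ge0$, $Y=0$ on $T$, and $\Delta Y=1+P-1_T$. As first $\varepsilon\to0$ and then $\delta\to0$,*

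$$\varepsilon^2Y(x/\varepsilon)\to Y_0(x),\qquad P(x/\varepsilon)\to1\qquad\text{in }C^\infty_{\rm loc}(\mathbb R^n\setminus\{0\}).$$

*Proof.* The function $Y$ is $C^1$ and vanishes with its gradient on $T$. We have $\Delta_xm=4R'/R$ and $|\nabla_xm|^2=-4\partial_sm$. The latter gives $\nabla_xm\cdot\nabla\sigma=4$ at $s=\sigma(x)$. Outside $T$, therefore,

$$\Delta Y=\int_0^\sigma\frac{R'w}{R^2}\,ds+\frac{w(\sigma)}{R(\sigma)}=\frac{w(0)}{R(0)}+\int_0^\sigma\frac{w'}R\,ds=1+P.$$

By monotone convergence, $\varepsilon^2Y(x/\varepsilon)$ tends locally uniformly to $\frac12\sum_iA_ix_i^2$, where

$$A_i=\frac12\int_0^\infty\frac{w(s)\,ds}{(a_i^2+s)R(s)},\qquad \sum_iA_i=2.$$

These functions are biharmonic outside $\varepsilon T$, so all their derivatives converge away from $0$. In the same way $P(x/\varepsilon)\to1$.

Now $R(s)=(\delta^2+s)(1+s)^{(n-2)/2}$, so $c\to0$ as $\delta\to0$. For $i\ge3$,

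$$2A_i\le\int_0^\infty\Big(\frac{\delta^2}{\delta^2+s}+c\Big)(1+s)^{-n/2}\,ds\to0.$$

Consequently $A_1=A_2\to1$. □

### 5.2. *Proof of Theorem 2.3*

Choose distinct points $x^j\in\Pi\setminus Z$ whose set of accumulation points is $Z$. Choose disjoint closed balls $\bar B_{2s_j}(x^j)$ which miss $Z$ and lie in a fixed compact subset of $\Omega$. Let $\chi_j\in C_c^\infty(B_{2s_j}(x^j))$ satisfy $0\le\chi_j\le1$ and $\chi_j=1$ on $B_{s_j}(x^j)$.

For parameters $\delta_j$ and $\varepsilon_j$, put

$$Y_j=\varepsilon_j^2Y\Big(\frac{\cdot-x^j}{\varepsilon_j}\Big),\qquad P_j=P\Big(\frac{\cdot-x^j}{\varepsilon_j}\Big),\qquad T_j=x^j+\varepsilon_jT.$$

By Lemma 5.1 we can choose the parameters so that:

- $T_j\subset B_{s_j/2}(x^j)$;
- $\chi_j(Y_j-Y_0)$ and $\chi_j(P_j-1)$ have $C^{j+2}$ norm at most $2^{-j}$ outside $B_{s_j}(x^j)$;
- $\|\chi_j(P_j-1)\|_{H^1}\le2^{-j}$.

The last condition can be met because $\int|\nabla P_j|^2$ is proportional to $\varepsilon_j^{n-2}$.

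Let $\zeta\in C_c^\infty(\Omega)$ satisfy $0\le\zeta\le1$ and equal $1$ near the closure of the union of the balls. Define

$$\bar y=\zeta\Big(Y_0+\sum_j\chi_j(Y_j-Y_0)\Big),\qquad \bar u=\zeta\Big(1+\sum_j\chi_j(P_j-1)\Big),$$

$$\bar\xi=-1_{\bigcup T_j},\qquad \rho=\sum_j\Delta P_j .$$

The series for $\bar y$ converges uniformly, because its terms have uniformly bounded Laplacians and are supported in disjoint balls whose radii tend to zero. We have $\bar y,\bar u\in H_0^1(\Omega)$, $\bar y\ge0$, $0\le\bar u\le1$, and $\bar y=\bar u=0$ on each $T_j$. Set

$$g=\Delta\bar y-\bar u-\bar\xi,\qquad f=-\Delta\bar u+\rho.$$

In $B_{s_j}(x^j)$ these equal $1$ and $0$, respectively. Where $\zeta=1$, both $g-1$ and $f$ are sums of smooth functions supported in the annuli, and these sums converge in every $C^k$. Thus $f,g\in C_c^\infty(\Omega)$, and $\bar y$ is the state associated with $\bar u$. Also $\rho\in H^{-1}(\Omega)$ is nonnegative and $\langle\rho,\bar y\rangle=0$.

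Let $u$ be any feasible control. The state equations and $\bar u\bar\xi=0$ give

$$\int f(y_u-\bar y)=-\int\bar u\,(u-\bar u+\xi_u)+\langle\rho,y_u\rangle.$$

Since $\bar u\ge0$, $\xi_u\le0$ and $y_u\ge0$, it follows that

$$J(u)-J(\bar u)=\tfrac12\|u-\bar u\|_2^2-\int\bar u\,\xi_u+\langle\rho,y_u\rangle\ge\tfrac12\|u-\bar u\|_2^2.$$

So $\bar u$ is the unique global solution.

It is continuous outside $Z$. Every neighborhood of a point of $Z$ contains ellipsoids on which $\bar u=0$ and annuli on which $\bar u\ge\frac12$. Hence no representative of $\bar u$ is continuous at that point. Finally, $\Delta\bar y$ jumps across each $\partial T_j$, so $\bar y\notin C^2(\Omega)$. □

## Appendix

The following estimate supplies the endpoint of the $W^{2,s}$ regularity in the Appendix of [5], in the interior and under a condition on the right-hand side. The proof follows the scheme of [21].

**Theorem A.1.** *Let $\beta$ be a monotone graph. Let $y\in W^{2,2}_{\rm loc}(\Omega)$ satisfy $\Delta y\in L^\infty(\Omega)$ and $\Delta y-F\in\beta(y)$ a.e., where $F\in H^1_{\rm loc}(\Omega)$. Assume that for every compact set $K\subset\Omega$ there is $R>0$ such that*

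$$\sup_{x\in K}\int_{B_R(x)}|\nabla F(z)|\,|z-x|^{1-n}dz<\infty.$$

*Then $y\in C^{1,1}_{\rm loc}(\Omega)$.*

*Proof.* Fix $K$ and a small $R$. All constants below are uniform over $K$. Let $0\in K$ be a Lebesgue point of $D^2y$, let $e$ be a unit vector orthogonal to $\nabla y(0)$, and put $w=\partial_ey$. It suffices to bound $|\nabla w(0)|$. This bounds every entry of $D^2y(0)$ except one diagonal entry, which is controlled by $\Delta y$.

Apply Kato's inequality to the difference quotients of $y$ in direction $e$, and use the monotonicity of $\beta$. In the limit,

$$\Delta w^\pm\ge-|\nabla F|. \tag{A.1}$$

Put $M(r)=|(\nabla w)_r|$. Since $\Delta y$ is bounded, $D^2y$ is locally in $BMO$. The John–Nirenberg and Morrey inequalities, with $w(0)=0$, give

$$\big(|\nabla w-(\nabla w)_r|^{2n}\big)_r\le C,\qquad |w(z)-(\nabla w)_r\cdot z|\le Cr\quad(|z|\le r). \tag{A.2}$$

Define $I_\pm(r)=\int_{B_r}|\nabla w^\pm|^2|z|^{2-n}dz$. By (A.2), there is $M_0\ge1$ such that, whenever $M(r)\ge M_0$,

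$$cr^2M(r)^2\le I_\pm(r)\le Cr^2M(r)^2, \tag{A.3}$$

and each set $\{\pm w>0\}\cap\partial B_r$ contains a cap of fixed aperture. For the upper bound use Hölder's inequality. For the lower bound integrate over $\{z\in B_r:\pm(\nabla w)_r\cdot z>rM(r)/2\}$.

Test (A.1) with $v|z|^{2-n}$, where $v=w^\pm$, truncating the kernel near $0$. For a.e. $r$ with $M(r)\ge M_0$ we get

$$I_\pm(r)\le B_\pm(r)+Cr^2M(r)\omega(r),$$

where

$$B_\pm(r)=r^{2-n}\int_{\partial B_r}\Big(v\,\partial_rv+\frac{n-2}{2r}v^2\Big),\qquad \omega(r)=\frac1r\int_{B_r}|\nabla F|\,|z|^{2-n}dz.$$

The hypothesis and Fubini's theorem give $\int_0^R\omega(r)\,dr/r\le C$.

Let $\alpha_\pm>0$ be such that $\alpha_\pm(\alpha_\pm+n-2)$ is the first Dirichlet eigenvalue of the subset $\{\pm w(r\,\cdot)>0\}$ of the unit sphere. These sets contain fixed caps, so $\alpha_\pm\le C$. They are disjoint, so the Friedland–Hayman inequality [12] gives $\alpha_++\alpha_-\ge2$. As in [1], the eigenvalue inequality and Young's inequality yield $rI_\pm'\ge2\alpha_\pm B_\pm$. With (A.3), this gives $rI_\pm'/I_\pm\ge2\alpha_\pm-C\omega$. Hence $\Phi=r^{-4}I_+I_-$ satisfies

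$$r(\log\Phi)'\ge-C\omega(r)\qquad\text{a.e. on }\{M\ge M_0\}.$$

Suppose that $r<R$ and $M(r)>M_0$. Let $r_1\le R$ be maximal such that $M\ge M_0$ on $[r,r_1]$. Then $M(r_1)\le\max(M_0,M(R))\le C$. Integration and (A.3) give

$$M(r)^4\le C\Phi(r)\le C\Phi(r_1)\le CM(r_1)^4\le C.$$

Thus $M$ is bounded on $(0,R]$, and letting $r\to0$ bounds $|\nabla w(0)|$. □
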